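# CHEEGER INEQUALITIES OF OPTIMAL ORDER FOR EVERY STATIONARY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a positive probability distribution $\pi$ on $n$ states and a lower bound $h\le 1/12$ for the isoperimetric constant. This article asks how slow a Markov chain with these data can be. For reversible chains, the smallest spectral gap, the smallest absolute spectral gap and the largest total variation mixing time are determined up to universal constants, for every $\pi$. So is the largest mixing time of a lazy chain, reversible or not. The answers for lazy chains are explicit sums over the sorted masses of $\pi$. They show exactly when the square in Cheeger's inequality is needed. They also show that every lazy irreducible chain mixes in $O(n/\bar\phi)$ steps, where $\bar\phi$ is its isoperimetric constant. For reversible chains without laziness, a further term measures how evenly $\pi$ can be split into two parts. An application to the Metropolis–Hastings dynamics is given.

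*Keywords:* Isoperimetric constant; eigenvalues; mixing time; prescribed stationary distribution; non-reversible Markov chain

AMS Subject Classification: Primary 60J10; Secondary 15A42, 65C05

## 1. Introduction

In a Monte Carlo computation the stationary distribution $\pi$ is given before any chain is chosen. To minimize a function $H$ on a finite set, for instance, one simulates the Gibbs distribution $\pi_T(i)\propto e^{-H(i)/T}$ at a low temperature. Such a distribution is far from uniform, and one may expect its shape to restrict the behaviour of every chain that preserves it.

Cheeger's inequality ignores this shape. It bounds the second eigenvalue through the square of the isoperimetric constant, and says nothing about the last eigenvalue. François [8] showed that a hypothesis on $\pi$ alone can give more. If one state has mass above $0.702$, then the isoperimetric constant of a reversible chain controls its whole spectrum. He asked what happens at lower levels of concentration.

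That result suggests a wider question. *If all of $\pi$ is known, what are the best bounds that the isoperimetric constant can give?* We answer it up to universal constants. The distribution acts in two separate ways. The way its mass is divided into atoms decides how much of the square in Cheeger's inequality is necessary. Its signed partial sums decide how close to periodic a reversible chain can be.

Section 2 recalls earlier work and presents the results, which are proved in Section 3. Section 4 treats concentrated distributions and the Metropolis–Hastings dynamics. Section 5 gives examples and discusses the limits of the results.

## 2. Background and main results

### 2.1. Previous results

Let $E=\{1,\dots,n\}$, $n\ge2$, be labelled so that $0<\pi(1)\le\dots\le\pi(n)$. All transition matrices $P=(p(i,j))$ below preserve $\pi$. Put
$$a(i,j)=\pi(i)p(i,j),\qquad a(S,S')=\sum_{i\in S,\,j\in S'}a(i,j).$$
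Stationarity gives $a(S,S^c)=a(S^c,S)$. The isoperimetric constants of a set and of the chain are
$$\phi(S)=\frac{a(S,S^c)}{\pi(S)},\qquad \bar\phi=\min_{\varnothing\ne S\ne E}\frac{a(S,S^c)}{\pi(S)\pi(S^c)}.$$
The chain is *lazy* if $p(i,i)\ge1/2$ for all $i$. Its mixing time is
$$t_{\rm mix}=\inf\{t:\ \max_i\|P^t(i,\cdot)-\pi\|_{TV}\le1/4\}.$$
If $P$ is reversible, its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n$, and $\rho=\max\{\lambda_2,|\lambda_n|\}$. In that case $t_{\rm mix}\ge((1-\rho)^{-1}-1)\log2$ by [16, Theorem 12.5]. Since $t_{\rm mix}\ge1$,
$$(1-\rho)^{-1}\le3\,t_{\rm mix}.\tag{1}$$

Cheeger's inequality reads $1-\lambda_2\ge\bar\phi^2/8$; see [15, 20]. The result of [8] is that, when $\alpha=\pi(n)>0.702$,
$$1-\rho^2\ge\big(1-\sqrt{1-\alpha}\,(1+\sqrt\alpha)\big)^2\,\bar\phi^2.\tag{2}$$

Later improvements use more information about the chain. Lovász and Kannan [17] and Morris and Peres [19] use its isoperimetric profile, and Goel, Montenegro and Tetali [9] use its spectral profile. In [12, 14], one of the two factors $\bar\phi$ is replaced by a form of vertex expansion. The last eigenvalue is controlled by a bipartiteness constant [3, 21]. In another direction, Kirkland [13] studies the eigenvalues of stochastic matrices with a prescribed stationary distribution.

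The closest work is that of Addario-Berry and Roberts [1]. They bound the mixing time of a lazy reversible chain by sums of inverse isoperimetric constants along nested sets. This gives $t_{\rm mix}=O(n/\bar\phi)$ for such chains. Without reversibility, their bound concerns the mean length of a stopping rule, which can be much smaller than $t_{\rm mix}$. For the lazy walk on a connected Eulerian digraph with $n$ vertices and $e$ edges, where $\bar\phi\ge1/(2e)$, the bound $O(ne)$ was proved in [5], even for the uniform mixing time.

### 2.2. Main results

Let $s_k=\pi(1)+\dots+\pi(k)$. For $0<h\le1$, define
$$R=\max_{1\le k\le n}\ \sum_{i=1}^k\min\Big\{h,\frac{\pi(i)}{s_k}\Big\},\qquad L=\sum_{i=1}^n\min\Big\{h,\frac{\pi(i)}{s_i}\Big\}.\tag{3}$$
These quantities satisfy
$$h\le R\le\min\{1,L\},\qquad L\le\min\{nh,\ h+\log(1/\pi(1))\}.$$

A third quantity is needed for the last eigenvalue. For an enumeration $x_1,\dots,x_n$ of $E$, write
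$$S_k=\{x_1,\dots,x_k\},\qquad\sigma_k=\pi(S_k),\qquad w_k=\pi(x_k),$$
with the conventions $\sigma_0=0$ and $w_0=1$. Put
$$r(b,w)=\min\{1/b,\ w/b^2\},\qquad r(0,w)=\infty.$$
Given signs $\epsilon_1,\dots,\epsilon_n\in\{-1,1\}$, let $D_k=\sum_{l>k}\epsilon_lw_l$ and $\beta_k=h\sigma_k+|D_k|$. Define
$$B=\max\ \sum_{k=0}^nr(\beta_k,w_k),\tag{4}$$
where the maximum is over all enumerations and signs. Like $R$ and $L$, it depends only on $\pi$ and $h$. It is finite exactly when no subset of $E$ has mass $1/2$.

The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants. Our main result holds for **every** $\pi$ and every $0<h\le1/12$. With all suprema taken over chains that preserve $\pi$ and satisfy $\bar\phi\ge h$,
$$\sup_{P\ \rm reversible}\frac1{1-\lambda_2}\asymp\frac R{h^2},\qquad\quad\sup_{P\ \rm reversible}\frac1{1-\rho}\asymp\frac R{h^2}+B,\tag{5}$$
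$$\sup_{P\ \rm lazy}t_{\rm mix}\asymp\frac L{h^2},\qquad\quad\sup_{P\ \rm reversible}t_{\rm mix}\asymp\frac L{h^2}+B.\tag{6}$$
The upper bounds are Theorems 3.1 and 3.2, and the lower bounds are Theorem 3.3. Thus $R$ is the factor by which Cheeger's bound on the relaxation time can be improved. Likewise, $L$ is the correct replacement for $\log(1/\pi(1))$ in the classical bound on the mixing time.

The first supremum in (6) includes non-reversible chains. Its upper bound comes from an inequality for individual chains. For irreducible $P$, let
$$M(P)=\max_{\rm enumerations}\ \sum_{k\ge1:\ \sigma_k\le1/2}\min\Big\{\frac1{\phi(S_k)},\ \frac{w_k}{\sigma_k\,\phi(S_k)^2}\Big\}.\tag{7}$$
Every lazy irreducible chain satisfies $t_{\rm mix}\le CM(P)$ (Theorem 3.2). Keeping the second entry of each minimum recovers the average conductance bound of [17, 19] in total variation. Keeping the first gives
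$$t_{\rm mix}\le Cn/\bar\phi\tag{8}$$
without reversibility and with no dependence on $\pi$.

## 3. Geometric inequalities for a prescribed stationary distribution

Norms and scalar products are taken with respect to $\pi$. For a reversible chain, write
$$\mathcal E(g)=\sum_{i<j}a(i,j)(g(i)-g(j))^2.$$
The function $r$ decreases in its first argument, and $r(b/c,w)\le c^2r(b,w)$ for $c\ge1$. We shall also use the identity
$$v\,r(hv,w)=h^{-2}\min\{h,w/v\}.\tag{9}$$

### 3.1. Cheeger-like estimates

**Theorem 3.1.** *Let $0<h\le1$, and let $P$ be reversible with $\bar\phi\ge h$. Then*
$$\frac1{1-\lambda_2}\le3072\,\frac R{h^2},\qquad\frac1{1+\lambda_n}\le6144\,\frac R{h^2}+72B.$$

The proof uses three lemmas. The first explains why the increasing order appears in (3).

**Lemma 3.1.** (i) *If $v>0$ and $\pi(S)\le v$, then $\sum_{i\in S}\min\{h,\pi(i)/v\}\le2R$.*

(ii) *For every enumeration, $\sum_{k=1}^n\min\{h,w_k/\sigma_k\}\le L$.*

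*Proof.* (i) Assume $S\neq\varnothing$. Put $\theta_i=\min\{h,\pi(i)/v\}$, and let $k$ be the largest index with $s_k\le v$. Then $\sum_{i\le k}\theta_i\le R$, which settles the case $k=n$. Otherwise let $c=\theta_{k+1}/\pi(k+1)$. Since $\theta_i/\pi(i)$ is non-increasing,
$$\sum_{i\in S}(\theta_i-c\pi(i))\le\sum_{i\le k+1}(\theta_i-c\pi(i)).$$
As $\pi(S)\le s_{k+1}$, it follows that $\sum_{i\in S}\theta_i\le R+h\le2R$.

(ii) Suppose that consecutive states have masses $w>w'$, and that the states before them have total mass $\sigma$. It suffices to show that exchanging the two does not decrease the sum. This is clear if $\sigma=0$.

If $\sigma>0$, their two terms are the values of the concave function $y\mapsto\min\{h,1-e^{-y}\}$ at two increments of $\log\sigma_k$. The exchange preserves the sum of these increments. Both new increments are at most the old first increment $\log(1+w/\sigma)$. Concavity gives the claim. ∎

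The second lemma bounds a resistance. Advancing through the states by a mass comparable to the current flow is a familiar device; see [17, 4, 14, 1]. Here we keep track of the fact that a heavy state costs only one step.

**Lemma 3.2.** *Let $c_{ij}\ge0$ be symmetric weights on a finite interval of integers, with $\sum_jc_{ij}\le w_i$, and put $b_k=\sum_{i\le k<j}c_{ij}$. Let $k_0\le k_1\le k_2$. Assume that $b_k>0$ on $[k_0,k_2]$ and that $\sum_{k=k_0}^{k_1}w_k/b_k\ge1/2$. Then every monotone function $g$ satisfies*
$$(g(k_2+1)-g(k_1))^2\le4\Big(\sum_{i<j}c_{ij}(g(i)-g(j))^2\Big)\sum_{k=k_0}^{k_2}r(b_k,w_k).$$

*Proof.* Start with $z=k_2$, and let $y\le z$ be the largest index with $\sum_{k=y}^zw_k/b_k\ge1/2$. If $y>k_1$, repeat with $z=y-1$. This produces disjoint intervals $I=[y,z]\subset[k_0,k_2]$ which cover $[k_1,k_2]$.

Let $b_I=\max_{k\in I}b_k$ and $\Delta_I=|g(z+1)-g(y)|$. The choice of $y$ gives
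$$\sum_{k=y+1}^zw_k\le\frac{b_I}2,\qquad\sum_{k\in I}r(b_k,w_k)\ge\frac1{b_I}\sum_{k\in I}\min\Big\{1,\frac{w_k}{b_k}\Big\}\ge\frac1{2b_I}.$$
Consider the edges crossing a cut in $I$ of weight $b_I$. Those with an endpoint in $[y+1,z]$ have total weight at most $b_I/2$. Hence the edges with $i\le y$ and $j>z$ have total weight at least $b_I/2$. By monotonicity,
$$\sum_{i<j}c_{ij}(g(i)-g(j))^2\ge\sum_Ib_I\Delta_I^2/2.$$
The result follows from $(\sum_I\Delta_I)^2\le(\sum_Ib_I\Delta_I^2/2)(\sum_I2/b_I)$. ∎

For an irreducible chain and an enumeration, put $r_k=r(a(S_k,S_k^c),w_k)$ for $1\le k<n$. The terms of (7) are then $\sigma_kr_k$. Suppose the chain is reversible, and let $g$ be non-increasing along the enumeration, with minimum $0$ and maximum $\Delta>0$. Then
$$\Delta^2\le4\,\mathcal E(g)\sum_{k:\ \pi(g=\Delta)/2<\sigma_k\le\pi(g>0)}r_k.\tag{10}$$
Indeed, take $k_1=\#\{g=\Delta\}$ and $k_2=\#\{g>0\}$ in Lemma 3.2, and let $k_0$ be the first index with $\sigma_{k_0}>\sigma_{k_1}/2$. The hypothesis holds because $\sum_{k=k_0}^{k_1}w_k\ge\sigma_{k_1}/2$, while $b_k\le\sigma_{k_1}$ for $k\le k_1$.

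**Lemma 3.3.** *Let $P$ be reversible and irreducible, and let $\mu$ be a median of a function $g$. Then $\|g-\mu\|_2^2\le96M(P)\,\mathcal E(g)$. If $\bar\phi\ge h$, then also $\|g-\mu\|_2^2\le3072Rh^{-2}\,\mathcal E(g)$.*

*Proof.* Let $W$ be the supremum of $v\sum_{v/4<\sigma_k\le v}r_k$ over all enumerations and all $0<v\le1/2$. Clearly $W\le4M(P)$. If $\bar\phi\ge h$, the flows in this sum are at least $hv/8$, so (9) and Lemma 3.1(i) give $W\le128R/h^2$. It therefore suffices to prove the inequality with the constant $24W$.

We have $\mathcal E((g-\mu)_+)+\mathcal E((\mu-g)_+)\le\mathcal E(g)$. So we may assume that $\mu=0$, $g\ge0$ and $\pi(g>0)\le1/2$. For $j\ge1$, define
$$t_j=\min\{t\ge0:\pi(g>t)\le2^{-j}\},\qquad\Delta_j=t_{j+1}-t_j,\qquad g_j=\min\{(g-t_j)_+,\Delta_j\}.$$
Then $g=\sum g_j$ and $\sum\mathcal E(g_j)\le\mathcal E(g)$. If $\Delta_j>0$, then $\pi(g_j>0)\le2^{-j}$ and $\pi(g_j=\Delta_j)>2^{-j-1}$. Thus (10) yields $2^{-j}\Delta_j^2\le4W\mathcal E(g_j)$. Since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$,
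$$\|g\|_2^2\le\sum_{j,l}2^{-\max(j,l)}\Delta_j\Delta_l\le6\sum_j2^{-j}\Delta_j^2\le24W\mathcal E(g).\qquad∎$$

*Proof of Theorem 3.1.* The bound on $\lambda_2$ follows from Lemma 3.3, because $\operatorname{var}(g)\le\|g-\mu\|_2^2$.

For $\lambda_n$, assume $B<\infty$, and let $f$ be a corresponding eigenfunction with $\|f\|_2=1$. Then
$$1+\lambda_n=\tfrac12\sum_{i,j}a(i,j)(f(i)+f(j))^2\ge\mathcal E(|f|).$$
As in [2], a Poincaré inequality will control the fluctuations of $|f|$. The main task is to bound its median.

Enumerate $E$ so that $|f|$ is non-decreasing, and choose signs with $\epsilon_kf(x_k)=|f(x_k)|$. Define symmetric weights on $\{0,\dots,n\}$ by $c_{00}=0$ and, for $k,l\ge1$,
$$c_{kl}=a(x_k,x_l)\mathbf 1_{\{\epsilon_k\ne\epsilon_l\}},\qquad c_{0k}=\sum_{l:\ \epsilon_l=\epsilon_k}a(x_k,x_l).$$
Row $k\ge1$ has sum $w_k$, and row $0$ has sum at most $w_0=1$. Put $g(0)=0$ and $g(k)=|f(x_k)|$. Using $g(k)^2+g(l)^2\le(g(k)+g(l))^2$ for the pairs of equal sign, we get
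$$\sum_{k<l}c_{kl}(g(k)-g(l))^2\le1+\lambda_n.$$

Let $E_k^+$ and $E_k^-$ be the sets of states outside $S_k$ with sign $+1$ and $-1$. The weight of the $k$th cut is
$$b_k=\pi(E_k^+)+\pi(E_k^-)-2a(E_k^+,E_k^-)\ge\max\{|D_k|,\ a(S_k,S_k^c)\}.$$
Hence $b_k\ge\beta_k/3>0$ whenever $\sigma_k\le1/2$. Let $k_2$ be the last such index. Then $\mu=g(k_2+1)$ is a median of $|f|$. Lemma 3.2, with $k_0=k_1=0$, gives $\mu^2\le36B(1+\lambda_n)$. By Lemma 3.3,
$$1\le2\mu^2+2\big\||f|-\mu\big\|_2^2\le(72B+6144Rh^{-2})(1+\lambda_n).\qquad∎$$

### 3.2. Estimates of the mixing time

**Theorem 3.2.** *Let $0<h\le1$.*

(i) *If $P$ is lazy and irreducible, reversible or not, then $t_{\rm mix}\le CM(P)$. If also $\bar\phi\ge h$, then $t_{\rm mix}\le CL/h^2$.*

(ii) *If $P$ is reversible and $\bar\phi\ge h$, then $t_{\rm mix}\le C(L/h^2+B)$.*

Let $P^*$ be the adjoint of $P$, and let $Q=PP^*$ be the multiplicative reversibilization [7]. In the next two lemmas $Q$ is assumed irreducible, the quantities $\mathcal E$ and $r_k$ refer to $Q$, and $\gamma=1-\lambda_2(Q)\in(0,1]$. Thus
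$$\mathcal E(g)=\|g\|_2^2-\|P^*g\|_2^2.$$

For $j\ge4$, let $\mathcal G_j$ be the compact set of functions $g:E\to[0,1]$ such that
$$\pi(g=1)\ge2^{-j-12},\qquad\pi(g>0)\le2^{-j}.$$
Put $\tau_j=\max_{g\in\mathcal G_j}2^{-j}/\mathcal E(g)$. Set $\tau_j=0$ if $\mathcal G_j$ is empty, as it is for large $j$.

**Lemma 3.4.** *One has $t_{\rm mix}\le8\sum_j\tau_j+15/\gamma$.*

*Proof.* The density $f_t=P^t(i,\cdot)/\pi$ evolves by $f_{t+1}=P^*f_t$. We follow it through Peetre's $K$-functional,
$$K_v(f)=\min_{f'}\big\{\|f-f'\|_1+\sqrt v\,\|f'\|_2\big\},$$
which plays the part of the concave curve of Lovász and Simonovits [18]. For a probability density $f$, one has $0\le K_v(P^*f)\le K_v(f)\le1$.

For $u>0$, put $g_u=\min\{f/u,1\}$ and $v(u)=\|g_u\|_2^2$, so that $0<v(u)\le1/u$. For every $f'$,
$$\langle f,g_u\rangle\le\|f-f'\|_1+\sqrt{v(u)}\,\|f'\|_2,$$
with equality at $f'=ug_u$. So $ug_u$ attains $K_{v(u)}(f)$. Using $uP^*g_u$ as a competitor for $P^*f$, we obtain
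$$K_{v(u)}(f)-K_{v(u)}(P^*f)\ge u\|g_u\|_2\big(\|g_u\|_2-\|P^*g_u\|_2\big)\ge\frac u2\,\mathcal E(g_u).\tag{11}$$

Let $\psi(v)=2^j\tau_j$ for $2^{-j-11}<v\le2^{-j-10}$ and $j\ge4$, and let $\psi(v)=0$ for $v>2^{-14}$. Define
$$V(f)=\int_0^\infty K_v(f)\psi(v)\,dv,\qquad\text{so that}\qquad0\le V(f)\le2^{-11}\sum_j\tau_j.$$
The function $v(u)$ is continuous and piecewise smooth, with
$$v'(u)=-2\omega(u)/u,\qquad\omega(u)=u^{-2}\,\pi\big(f^2\mathbf 1_{\{f<u\}}\big).$$
By (11) and a change of variable,
$$V(f)-V(P^*f)\ge\int_0^\infty\mathcal E(g_u)\,\psi(v(u))\,\omega(u)\,du.\tag{12}$$

Let $u_0=2^{14}$, and call $u\ge u_0$ *good* if $\pi(g_u\ge1/16)\ge v(u)/2$. For such a $u$, choose $j\ge4$ with $2^{-j-11}<v(u)\le2^{-j-10}$. By Chebyshev's inequality, the function $\min\{(32g_u-1)_+,1\}$ belongs to $\mathcal G_j$. Its energy is at most $2^{10}\mathcal E(g_u)$. Therefore
$$\mathcal E(g_u)\,\psi(v(u))\ge2^{-10}\qquad\text{for good }u.$$

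If $u\ge u_0$ is not good, then
$$\omega(u)\le v(u)\le2u^{-2}\,\pi\big(f^2\mathbf 1_{\{16f<u\}}\big),$$
and the last expression has integral $1/8$ over $(0,\infty)$. On the other hand,
$$\int_{u_0}^\infty\omega(u)\,du\ge\pi\big(f\mathbf 1_{\{f>u_0\}}\big).$$
If the right-hand side exceeds $3/16$, the integral of $\omega$ over the good values is at least $1/16$. In that case (12) shows that $V$ decreases by at least $2^{-14}$.

Consequently $\pi(f_t\mathbf 1_{\{f_t>u_0\}})\le3/16$ for some $t\le8\sum\tau_j$. The remaining part $f_t\mathbf 1_{\{f_t\le u_0\}}$ has $L^2$ norm at most $2^7$. Centring the two parts separately gives
$$\|f_{t+s}-1\|_1\le3/8+2^7(1-\gamma)^{s/2},$$
which is at most $1/2$ for $s\ge14/\gamma$. ∎

The functions that attain the $\tau_j$ may use the same states at many different scales. The next lemma arranges them along a single enumeration, so that each state is counted a bounded number of times.

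**Lemma 3.5.** *There is an enumeration for which $\sum_j\tau_j\le C\sum_{k\ge1:\ \sigma_k\le1/8}\sigma_kr_k$.*

*Proof.* Assume $\sum\tau_j>0$, and choose a residue class $J$ modulo $4$ which carries at least a quarter of this sum. Retain $j\in J$ if $\tau_j>0$ and $2^{j/4}\tau_j\ge2^{l/4}\tau_l$ for all smaller $l\in J$. Every $j\in J$ with $\tau_j>0$ satisfies $\tau_j\le2^{-(j-l)/4}\tau_l$ for some retained $l\le j$. Hence the retained indices $j_1>\dots>j_d$ carry at least one eighth of $\sum\tau_j$.

Put $v_\ell=2^{-j_\ell}$ and $e_\ell=v_\ell/\tau_{j_\ell}$, and take $g_\ell\in\mathcal G_{j_\ell}$ with $\mathcal E(g_\ell)=e_\ell$. The selection ensures that $v_{\ell-1}\le v_\ell/16$ and $e_{\ell-1}\le e_\ell/8$. Define
$$G_0=0,\qquad G_\ell=\max\{g_\ell,\min(1,2G_{\ell-1})\},\qquad U_\ell=(2G_\ell-1)_+.$$
The energy of a maximum is at most the sum of the energies, so $\mathcal E(G_\ell)\le e_\ell+4\mathcal E(G_{\ell-1})$. By induction, $\mathcal E(G_\ell)\le2e_\ell$ and $\pi(G_\ell>0)\le2v_\ell$. Thus
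$$\mathcal E(U_\ell)\le8e_\ell,\qquad\pi(U_\ell=1)\ge2^{-12}v_\ell,\qquad\pi(U_\ell>0)\le2v_\ell\le1/8.$$

Moreover $\{U_\ell>0\}\subset\{U_{\ell+1}=1\}$. It follows that $U_\ell=\min\{1,(U-d+\ell)_+\}$, where $U=\sum_\ell U_\ell$. Enumerate $E$ by decreasing values of $U$. All the $U_\ell$ are then non-increasing, and (10) gives
$$\tau_{j_\ell}\le32\,v_\ell\sum_{2^{-13}v_\ell<\sigma_k\le2v_\ell}r_k\ \le\ 2^{18}\sum_{2^{-13}v_\ell<\sigma_k\le2v_\ell}\sigma_kr_k.$$
Each $k$ occurs for at most four values of $\ell$. ∎

*Proof of Theorem 3.2.* Write $a_Q$ for the flows of $Q$.

(i) Laziness gives $Q(i,j)\ge(p(i,j)+p^*(i,j))/2$ for $i\ne j$, so $a_Q(S,S^c)\ge a(S,S^c)$. Hence $Q$ is irreducible and $M(Q)\le M(P)$. By Lemma 3.3, $1/\gamma\le96M(Q)$. Lemmas 3.4 and 3.5 now give $t_{\rm mix}\le CM(P)$.

If $\bar\phi\ge h$, then $a(S_k,S_k^c)\ge h\sigma_k/2$ for $\sigma_k\le1/2$. By (9) and Lemma 3.1(ii), $M(P)\le4L/h^2$.

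(ii) Assume $B<\infty$. By Theorem 3.1, $Q=P^2$ is irreducible and
$$1/\gamma\le1/(1-\rho)\le C(R/h^2+B).$$
Let $\pi(S)\le1/8$, and put $S'=\{i:p(i,S)\ge1/2\}$ and $A=S\cup S'$. Markov's inequality gives $\pi(S')\le2\pi(S)$, so $\pi(A)\le3/8$. By reversibility,
$$\begin{aligned}a_Q(S,S^c)&=\sum_i\pi(i)p(i,S)p(i,S^c)\ \ge\ \tfrac12\big[a(S',S^c)+a(S'^c,S)\big]\\&\ge\tfrac12\,a(A,A^c)\ \ge\ \tfrac14h\,\pi(S).\end{aligned}$$
By (9) and Lemma 3.1(ii), the sum on the right in Lemma 3.5 is at most $16L/h^2$. Since $R\le L$, Lemma 3.4 completes the proof. ∎

### 3.3. Optimality of the estimates

**Theorem 3.3.** *Let $0<h\le1/12$. For every $\pi$, the chains with $\bar\phi\ge h$ include*

(i) *a lazy reversible chain with $(1-\lambda_2)^{-1}\ge R/(Ch^2)$;*

(ii) *a lazy reversible chain with $t_{\rm mix}\ge L/(Ch^2)$;*

(iii) *a reversible chain with $(1-\rho)^{-1}\ge B/C$.*

Together with (1) and Theorems 3.1 and 3.2, this proves (5) and (6). The chains are built on layers, which are chosen by a Vitali-type covering argument.

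**Lemma 3.6.** *Fix an enumeration, a non-empty set $J\subset\{0,\dots,n\}$, and numbers $b_k>0$ for $k\in J$. There are a subset $I\subset J$ and a partition $(J_k)_{k\in I}$ of $J$ such that:*

(a) $|\sigma_k-\sigma_l|\ge5(b_k+b_l)$ *for distinct $k,l\in I$;*

(b) $|\sigma_k-\sigma_l|<5(b_k+b_l)$ *for $l\in J_k$;*

(c) $\sum_{l\in J_k}r(b_l,w_l)\le62/b_k$.

*Proof.* Choose $k\in J$ with $b_k$ minimal, remove the set $J_k$ of indices satisfying (b), and repeat. Only (c) needs proof. Consider the indices $l\in J_k$ with $b\le b_l<2b$, where $b=2^jb_k$ and $j\ge0$. Their values $\sigma_l$ lie in an interval of length $30b$. Apart from the first of these indices, their masses $w_l$ therefore sum to at most $30b$. So they contribute at most $31/b$ in all. Summing over $j$ gives (c). ∎

Next, partition $E$ into non-empty blocks. Let $\hat a(X,Y)\ge0$ be symmetric weights on pairs of blocks, with $\sum_Y\hat a(X,Y)=\pi(X)$. They define a reversible *block chain* by
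$$a(i,j)=\hat a(X,Y)\frac{\pi(i)\pi(j)}{\pi(X)\pi(Y)},\qquad i\in X,\ j\in Y.$$
The following lemma is the canonical path bound of [20, 6], adapted to blocks.

**Lemma 3.7.** *Fix a block $O$, and join every block $Z$, including $O$, to $O$ by a walk of positive length. Let each step of this walk place a load $\pi(Z)$ on the edge or loop that it uses. If every edge and loop has weight at least $2\kappa$ times its total load, then $\bar\phi\ge\kappa$.*

*Proof.* Fix $S$. Let $d(X,Y)$ be the probability that $S$ separates two independent samples from $\pi(\cdot\mid X)$ and $\pi(\cdot\mid Y)$. This function is symmetric and satisfies the triangle inequality. Hence
$$\pi(S)\pi(S^c)=\tfrac12\sum_{X,Y}\pi(X)\pi(Y)d(X,Y)\le\sum_Z\pi(Z)d(Z,O)\le\frac1{2\kappa}\sum_{X,Y}\hat a(X,Y)d(X,Y).$$
The last expression equals $a(S,S^c)/\kappa$. ∎

*Proof of Theorem 3.3.* Lemma 3.6 will always be applied with $\sigma_k\le1/4$ on $J$. Write $I=\{k_1<\dots<k_d\}$, $y_j=\sigma_{k_j}$ and $k_{d+1}=n$. Define the layers
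$$X_0=S_{k_1},\qquad X_j=S_{k_{j+1}}\setminus S_{k_j}\quad(1\le j\le d).$$
The last layer has mass at least $3/4$.

For (i) and (ii), we have $0\notin J$ and take $b_k=h\sigma_k$. Set $\hat a(X_{j-1},X_j)=4hy_j$, and put the remaining mass of each layer on its loop. The loops are non-negative by (a), and the loop at $X_d$ has weight at least $3/4-h\ge4h$. Send every other layer to $O=X_d$ along the path of layers, and let $O$ use its loop. Lemma 3.7 shows that this block chain has isoperimetric constant at least $2h$.

Its average with the identity will be called the *layered chain*. This chain is lazy and reversible, has $\bar\phi\ge h$, and has flow $2hy_j$ from $X_{j-1}$ to $X_j$.

(i) If $R\le20h$, take $p(i,j)=(1-h)\mathbf 1_{\{i=j\}}+h\pi(j)$, for which $\bar\phi=1-\lambda_2=h$.

Otherwise let $k$ attain the maximum in (3), and put $\theta_i=\min\{h,\pi(i)/s_k\}\le R/20$. Choose an initial interval $A_1$ of $\{1,\dots,k\}$, and an interval $A_2$ immediately after it, such that
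$$\frac R{20}\le\sum_{A_1}\theta_i\le\frac R{10}\le\sum_{A_2}\theta_i\le\frac{3R}{20}.$$
Put $z=\pi(A_2)$. Since $\pi(i)/\theta_i$ is non-decreasing, $\pi(A_1)\le z$ and $\pi(A_1\cup A_2)\le s_k/4$.

Enumerate $A_2$ first, then $A_1$, then the other states. Let $J$ be the set of positions of $A_1$. On $J$ we have $z\le\sigma_l\le\min\{2z,s_k/4\}$. By (c) and (9),
$$\Sigma:=\sum_{j=1}^d\frac1{hy_j}\ge\frac1{62}\sum_{l\in J}r(h\sigma_l,w_l)\ge\frac1{62}\cdot\frac R{40zh^2}.$$
Let $g=\sum_{l\le j}1/(hy_l)$ on $X_j$. For the layered chain, $\mathcal E(g)=2\Sigma$, while
$$\operatorname{var}(g)\ge\pi(X_0)\pi(X_d)\Sigma^2\ge3z\Sigma^2/4.$$
Thus $(1-\lambda_2)^{-1}\ge3z\Sigma/8\ge R/(Ch^2)$.

(ii) If $L\le8R$, use (i) and (1). Otherwise take the increasing enumeration and $J=\{k\ge1:s_k\le1/4\}$. The other indices contribute at most $4\sum_i\min\{h,\pi(i)\}\le4R$ to $L$, so $J$ contributes at least $L/2$.

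Since $h\le1/12$, property (b) gives $\sigma_l\le3\sigma_k$ for $l\in J_k$. By (c) and (9),
$$\frac L{2h^2}\le\sum_{l\in J}\sigma_l\,r(h\sigma_l,w_l)\le\frac{186\,d}h.$$
Under the layered chain, the index of the current layer is a birth-and-death chain. Its mean passage time from $X_0$ to $X_d$ is $\sum_jy_j/(2hy_j)=d/(2h)$. From any state, the chain is in $X_d$ after $t_{\rm mix}$ steps with probability at least $1/2$. The mean passage time is therefore at most $2t_{\rm mix}$, which proves (ii).

(iii) If $B=\infty$, split $E$ into two blocks of mass $1/2$, and put all the weight on the edge between them. Then $\lambda_n=-1$, and $\bar\phi\ge h$ by Lemma 3.7. If $B\le40R/h^2$, use (i).

In the remaining case, fix an enumeration and signs attaining (4). The indices with $\beta_k>h/4$ contribute at most $4/h+16R/h^2\le B/2$. Apply Lemma 3.6 to $J=\{k:\beta_k\le h/4\}$ with $b_k=\beta_k$. Write
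$$\delta_j=D_{k_j},\qquad z_j=\beta_{k_j}=hy_j+|\delta_j|.$$
By (c), $\Sigma:=\sum_j1/z_j\ge B/124$.

For $j\ge1$, split $X_j$ into $X_j^+$ and $X_j^-$ according to the signs. Omit $X_0$ if it is empty, in which case $y_1=0$. Set
$$\hat a(X_1^\pm,X_0)=2hy_1,\qquad\hat a(X_1^\pm,X_1^\pm)=(\pm\delta_1)_+,\qquad\hat a(X_0,X_0)=(1-4h)y_1,$$
$$\hat a(X_j^\pm,X_{j-1}^\mp)=2hy_j+(\pm\delta_j)_+\qquad(2\le j\le d).$$

Put $\delta_{d+1}=z_{d+1}=0$. The weight used at $X_j^+$ minus the weight used at $X_j^-$ is
$$\delta_j-\delta_{j+1}=\pi(X_j^+)-\pi(X_j^-),$$
and the sum of these two weights is at most $4(z_j+z_{j+1})$. Thus $X_j^+$ and $X_j^-$ have the same unused mass. For $j<d$ it is positive by (a). For $j=d$ it is at least $(3/4-h)/2\ge4h$. In particular both sets are non-empty, and we assign this mass to the edge between them.

Take $O=X_d^+$. Let each walk climb one layer at a time, and then use the edge $\{X_d^+,X_d^-\}$ at most twice. An edge between layers $j-1$ and $j$ has load at most $y_j$, and the last edge has load at most $2$. Lemma 3.7 gives $\bar\phi\ge h$.

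Finally, let $f=0$ on $X_0$ and $f=\pm\sum_{l\le j}1/z_l$ on $X_j^\pm$. Then
$$\langle f,f+Pf\rangle\le\sum_j\frac{4hy_j+2|\delta_j|}{z_j^2}\le4\Sigma,\qquad\|f\|_2^2\ge\tfrac34\Sigma^2.$$
Hence $1+\lambda_n\le16/(3\Sigma)\le C/B$. ∎

## 4. Application to the Metropolis–Hastings dynamics

For a concentrated distribution, the term $B$ can be made explicit.

**Corollary 4.1.** *If $\alpha=\pi(n)>1/2$, then (5) and (6) hold with $1/(2\alpha-1)$ in place of $B$. If $\alpha=1/2$, the two suprema involving $B$ are infinite.*

*Proof.* Give state $n$ one sign and all other states the opposite sign. This shows that $B\ge1/(2\alpha-1)$, and that $B=\infty$ when $\alpha=1/2$.

Now let $\alpha>1/2$, and take any enumeration and signs. As long as $n\notin S_k$, one has $|D_k|\ge2\alpha-1+\sigma_k$. These indices contribute at most
$$\frac1{2\alpha-1}+\int_0^\infty\frac{d\sigma}{(2\alpha-1+\sigma)^2}=\frac2{2\alpha-1}.$$
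The other indices have $\beta_k\ge h/2$ and contribute at most $4R/h^2$. ∎

The level $0.702$ in (2) can thus be replaced by any level above $1/2$, with a different constant, but not by $1/2$ itself.

Now let $\pi=\pi_T$, where $H\ge0$ and $H(i_*)=0$. Let $q$ be a symmetric irreducible proposal matrix. The Metropolis–Hastings dynamics considered in [8] is defined, for $k\ne l$, by
$$a(k,l)=q(k,l)\min\{\pi_T(k),\pi_T(l)\}\,F\big(e^{-|H(k)-H(l)|/T}\big),\qquad0<F\le1.$$
Let $q_*$ and $F_*$ be the smallest values of the first and last factors over the edges of the proposal graph.

The least total elevation gain $m$ of [10] is the smallest number such that every pair $i,j$ is joined by a path on which $H\le H(i)+H(j)+m$. Fix one such path for each pair, and let $b_\Gamma$ be the largest number of these paths through an edge. Put
$$h_T=\min\Big\{\frac1{12},\ \frac{q_*F_*}{b_\Gamma}\,e^{-m/T}\Big\}.$$
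Let $\nu_T\le n$ be the largest number of states whose energies lie in a closed interval of length $T\log(n/h_T)$.

**Theorem 4.1.** *If $\pi_T(i_*)\ge\alpha>1/2$, then the Metropolis–Hastings dynamics satisfies*
$$\frac1{1-\rho}\le C\Big(\frac{\nu_T}{h_T}+\frac1{2\alpha-1}\Big),\qquad t_{\rm mix}\le C\Big(\frac n{h_T}+\frac1{2\alpha-1}\Big).$$

*Proof.* If $i\in S$ and $j\notin S$, their path contains an edge $(k,l)$ leaving $S$. The normalizing constant of $\pi_T$ is at least $1$, so
$$\pi_T(i)\pi_T(j)\le e^{m/T}\min\{\pi_T(k),\pi_T(l)\}\le\frac{e^{m/T}}{q_*F_*}\,a(k,l).$$
Summing over $i$ and $j$ gives $\bar\phi\ge h_T$.

In the $k$th sum defining $R$, at most $\nu_T$ states have $H(i)\le H(k)+T\log(n/h_T)$. Each of the others contributes at most $h_T/n$. Hence $R\le(\nu_T+1)h_T$. Since $L\le nh_T$, Corollary 4.1 completes the proof. ∎

For $F\equiv1$, both bounds grow like $e^{m/T}$ as $T\to0$, whereas the bound of [8] on $(1-\rho)^{-1}$ grows like $e^{2m/T}$. The exponent $m$ is classical at low temperatures [10, 11]. Theorem 4.1 attains it as soon as $\pi_T(i_*)\ge\alpha>1/2$. As in [8], no further condition is placed on the smallest energy difference between neighbours.

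## 5. Discussion

Two examples show the separate roles of the quantities in (5) and (6).

First let $\pi(i)\propto3^i$. Then $\pi(n)>2/3$, but (2) does not apply when $n\ge3$. Since $\pi(i)/s_k\asymp3^{i-k}$, one has $R\asymp h\min\{n,\log(1/h)\}$ and $L=nh$. Among reversible chains with $\bar\phi\ge h$, Corollary 4.1 gives
$$\sup\frac1{1-\rho}\asymp\frac{\min\{n,\log(1/h)\}}h,\qquad\sup t_{\rm mix}\asymp\frac nh.$$
The classical bounds are of order $h^{-2}$ and $nh^{-2}$, and they require laziness. For this distribution Cheeger's inequality is linear up to a logarithm, whatever the transition graph, and the logarithm is necessary when $n$ is large.

Next let $\pi$ be uniform, with $n$ odd. Then $R=\min\{nh,1\}$ and $L\le nh$. One has $\beta_0\ge1/n$ and $\beta_k\ge hk/n$, and alternating signs give $\beta_k=hk/n$ for every odd $k$. Therefore
$$B\asymp n\sum_{k=1}^n\min\Big\{\frac1{hk},\frac1{h^2k^2}\Big\}\asymp\frac nh\,\log\min\{n,1/h\}.$$
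This is the order of the largest value of $(1-\rho)^{-1}$, and of $t_{\rm mix}$, among symmetric stochastic matrices of odd order $n$ with $\bar\phi\ge h$. Here parity alone excludes periodicity.

The constants in this article have not been optimized, and (2) may be numerically better when $\bar\phi$ is not small. The quantities $R$ and $L$ are easy to compute from $\pi$. No equally simple expression for $B$ should be expected in general, since deciding whether $B$ is infinite is the number partitioning problem. Finally, chains that are neither lazy nor reversible are not covered. For them, partitions of $\pi$ into three or more equal parts create further periodic obstructions, and we leave the analogue of (6) open.
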